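# A sharp logarithmic gap between joint diagonalization and joint block diagonalization of Hermitian matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint block diagonalization is often performed by minimizing the ordinary joint diagonalization cost and then permuting the result. We determine how badly this reduction can fail for complex Hermitian matrices and unitary diagonalizers. We construct two $n\times n$ matrices with an exact and unique decomposition into two blocks, for which the minimal cost is $O(n)$ while every block diagonalizer costs $\Omega(n\log n)$. For large $n$, every solution within a fixed factor of the optimum has crosstalk between the blocks that is bounded away from zero, however its columns are permuted. A matching upper bound shows that the logarithmic factor is the worst possible. For real symmetric matrices we give a $6\times6$ example in which a block-optimal block diagonalizer is not even a local minimum, contrary to a theorem of Theis. Whether the cost ratio is unbounded for real orthogonal diagonalizers remains open.

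## 1 Block diagonalization by diagonalization

Let $\mathcal M=\{\mathbf M_1,\dots,\mathbf M_K\}$ be a family of Hermitian $n\times n$ matrices. *Joint diagonalization (JD)* minimizes
$$f(\mathbf E):=\sum_{k=1}^K\|\mathbf E^*\mathbf M_k\mathbf E-\operatorname{diag}(\mathbf E^*\mathbf M_k\mathbf E)\|_2^2$$
over unitary $\mathbf E$. Here $\operatorname{diag}$ sets the off-diagonal entries to zero, and $\|\cdot\|_p$ is the Schatten $p$-norm, so $p=1,2,\infty$ give the trace, Frobenius and operator norms.

Suppose that the space is an orthogonal sum of subspaces, called *blocks*, that are invariant under every $\mathbf M_k$. We call $\mathbf E$ a *joint block diagonalizer (JBD)* if each of its columns lies in a block, and denote the set of JBDs by $\mathcal J$. This set is closed under permutation of columns. In the *real case* the matrices and blocks are real and $\mathbf E$ is orthogonal.

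### 1.1 Why compare the two problems?

In independent subspace analysis, the blocks are the sources and their sizes are unknown. JD needs no block sizes, so it is attractive to minimize $f$ first and group the columns afterwards. Abed-Meraim and Belouchrani [1] conjectured that this succeeds when $f$ is minimized by the Jacobi method [3].

Theis [15] built the SJADE algorithm on the same idea. He posed the conjecture for minimizers of $f$, without reference to an algorithm. In its support, his theorem 2.1 asserts in the real case that a JBD which is optimal inside each block is a local minimum of $f$.

A single counterexample would leave room for useful weaker statements. Some JBD might always be optimal up to a constant factor, or the minimizers might mix only a vanishing fraction of the blocks in high dimension. We exclude both possibilities in the complex case, and we disprove the local statement in the real case.

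### 1.2 Previous approaches and related obstructions

Szabó, Póczos and Lőrincz [14] give sufficient conditions for the analogous reduction with an entropy contrast. The algebraic methods of Maehara and Murota [8] and of Cai and Li [2] find blocks without minimizing $f$, and our results do not limit them. For $K=2$, unitary JD is the problem of finding the normal matrix closest to $\mathbf M_1+i\mathbf M_2$, see Ruhe [12].

The mechanism of our main example comes from other fields. Voiculescu [16] found almost commuting unitaries that are far from commuting ones in operator norm, and Exel and Loring [4] explained this by a winding number. In solid state physics the same invariant obstructs localized bases. Two bands with opposite invariants can nevertheless be localized together if they are mixed, see Soluyanov and Vanderbilt [13].

The quadratic cost $f$ is the borderline case for this obstruction. Monaco, Panati, Pisante and Teufel [10] prove divergence of the second moment for periodic Wannier bases. Nitzan and Olsen [11] prove a logarithmic Balian–Low bound for finite Gabor bases. Both results concern bases generated by a group action. Lu and Stubbs [7] remove periodicity, but need moments of order greater than two. To bound the cost of every JBD, we need a quantitative estimate at order two for arbitrary orthonormal bases. We know of no earlier estimate of this kind, and proving one is the main step of this paper.

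### 1.3 The general gap

**Definition 1.1.** *The* crosstalk *of a unitary $n\times n$ matrix $\mathbf E$ is*
$$\delta(\mathbf E):=\frac1n\min_{\mathbf E'\in\mathcal J}\|\mathbf E-\mathbf E'\|_2^2 .$$

Crosstalk measures the error that no grouping of the columns can remove.¹

Let $N\ge3$ and $n=2N$. Define $\mathbf T$ on $\mathbb C^N$ by $\mathbf T\mathbf e_0=0$ and $\mathbf T\mathbf e_j=\sqrt j\,\mathbf e_{j-1}$ for $1\le j<N$. Put
$$\mathbf X:=\frac{\mathbf T+\mathbf T^*}{\sqrt2},\qquad \mathbf Y:=\frac{\mathbf T-\mathbf T^*}{i\sqrt2},\qquad 
\mathbf M_1:=\begin{pmatrix}\mathbf X&0\\0&\mathbf X\end{pmatrix},\qquad 
\mathbf M_2:=\begin{pmatrix}\mathbf Y&0\\0&-\mathbf Y\end{pmatrix}.\tag{1}$$
The matrices $\mathbf X$ and $\mathbf Y$ are the truncated position and momentum operators, and $\mathbf M_1+i\mathbf M_2=\sqrt2\,(\mathbf T\oplus\mathbf T^*)$.

The block structure of (1) is unique. Each block is irreducible, since $\mathbf T^*\mathbf T$ has simple spectrum and $\mathbf T$ links consecutive eigenvectors. The blocks are inequivalent, since the spectrum $1,\dots,1,1-N$ of $\mathbf T\mathbf T^*-\mathbf T^*\mathbf T$ differs from its negative. By Schur's lemma, the two blocks are the only nontrivial common invariant subspaces.

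**Theorem 1.2** (Cost of separation). *There is an absolute constant $C$ such that the pair (1) satisfies $\min f\le Cn$. On the other hand, every unitary $\mathbf E$ satisfies*
$$f(\mathbf E)\ \ge\ 10^{-5}\,n\left(\log_2\frac1{\delta(\mathbf E)+1/n}-14\right).\tag{2}$$

Thus every JBD costs $\Omega(n\log n)$, and any sequence of solutions whose crosstalk tends to zero as $n\to\infty$ is suboptimal by an unbounded factor. Solving (2) for the crosstalk gives:

**Corollary 1.3.** *For each $\lambda\ge1$ there is $\delta_\lambda>0$ with the following property. For the pair (1) with $n$ sufficiently large, every unitary $\mathbf E$ with $f(\mathbf E)\le\lambda\min f$ has $\delta(\mathbf E)\ge\delta_\lambda$.*

The example is also a second-order source separation problem. Take a circular Gaussian source with covariances $\mathbf I\pm\epsilon\mathbf M_1$ and $\mathbf I\pm\epsilon\mathbf M_2$ in four time windows, where $\epsilon>0$ is small. It is white on average, its two subspaces are independent in each window, and the JD cost of its covariances is $2\epsilon^2f$.

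One matrix alone cannot give such an example, since it can be diagonalized blockwise. More matrices or more blocks cannot increase the order of the gap:

**Theorem 1.4** (Worst-case ratio). *For $m\ge2$, let $\rho(m)$ be the supremum of $\min_{\mathcal J}f/\min f$ over all complex Hermitian families with $\min f>0$ and blocks of size at most $m$. Then $\rho(m)=\Theta(\log m)$, and this order is attained with two matrices and two blocks.*

We prove theorem 1.2 in section 2 and complete theorem 1.4 in section 3. Section 4 treats the real case.

## 2 The cost of separating two blocks

### 2.1 A cheap solution that mixes the blocks

We use the following theorem of Kachkovskiy and Safarov [6]. There is an absolute constant $C_0$ such that for every complex square matrix $\mathbf A$, some normal matrix $\mathbf D$ satisfies
$$\|\mathbf A-\mathbf D\|_\infty\le C_0\|\mathbf A\mathbf A^*-\mathbf A^*\mathbf A\|_\infty^{1/2}.$$

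Reverse the order of the basis in the second block. Then $\mathbf T\oplus\mathbf T^*$ has nonzero entries only on the superdiagonal, which reads
$$\sqrt1,\dots,\sqrt{N-1},\ 0,\ \sqrt{N-1},\dots,\sqrt1 .$$
Let $\mathbf A$ be obtained by replacing the middle zero by $\sqrt N$. The matrix $\mathbf A\mathbf A^*-\mathbf A^*\mathbf A$ is diagonal with entries $\pm1$. Choose $\mathbf D$ as above, and let the unitary $\mathbf E$ diagonalize it.

The cost $f(\mathbf E)$ is the squared Frobenius norm of the off-diagonal part of $\mathbf E^*(\mathbf M_1+i\mathbf M_2)\mathbf E$. Hence
$$f(\mathbf E)\le2\|\mathbf T\oplus\mathbf T^*-\mathbf D\|_2^2\le2\big(\sqrt N+C_0\sqrt n\big)^2\le Cn .$$
This proves the first claim of theorem 1.2.

### 2.2 An obstruction at every scale

The bound (2) follows from three lemmata. The first shows that $e^{is\mathbf X}$ and $e^{is\mathbf Y}$ fail to commute by a definite phase, for all $s$ from about $n^{-1/2}$ to $1$. The second converts this phase into a distance from commuting pairs in the Schatten $3$-norm. The third shows that the cost must pay for each dyadic scale separately.

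We repeatedly use Duhamel's formula: for self-adjoint $\mathbf Z,\mathbf Z_0$ with bounded difference,
$$e^{is\mathbf Z}-e^{is\mathbf Z_0}=i\int_0^se^{it\mathbf Z}(\mathbf Z-\mathbf Z_0)e^{i(s-t)\mathbf Z_0}\,dt .$$
It implies
$$\|e^{is\mathbf Z}-e^{is\mathbf Z_0}\|_p\le|s|\,\|\mathbf Z-\mathbf Z_0\|_p .\tag{3}$$

**Lemma 2.1.** *If $32/\sqrt n\le s\le1$, then*
$$\big|\operatorname{Im}\operatorname{tr}\big(e^{is\mathbf X}e^{is\mathbf Y}e^{-is\mathbf X}e^{-is\mathbf Y}\big)\big|\ge ns^2/8 .$$

*Proof.* Let $\mathbf X_\infty,\mathbf Y_\infty$ be the self-adjoint position and momentum operators on $\ell^2(\mathbb N_0)$, given by the formulas for $\mathbf X,\mathbf Y$ without truncation. They satisfy the Weyl relation
$$e^{is\mathbf X_\infty}e^{is\mathbf Y_\infty}e^{-is\mathbf X_\infty}e^{-is\mathbf Y_\infty}=e^{-is^2}\mathbf I .$$
In each operator, delete the two entries linking $\mathbf e_{N-1}$ and $\mathbf e_N$. These entries have modulus $\sqrt{N/2}$, so each perturbation has trace norm $\sqrt{2N}=\sqrt n$. The perturbed operators leave $\mathbb C^N$ invariant and restrict there to $\mathbf X$ and $\mathbf Y$.

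Replace the four factors one at a time using (3), and compress to $\mathbb C^N$. This gives
$$\big\|e^{is\mathbf X}e^{is\mathbf Y}e^{-is\mathbf X}e^{-is\mathbf Y}-e^{-is^2}\mathbf I\big\|_1\le4s\sqrt n .$$
The quantity in the lemma is therefore at least
$$N\sin(s^2)-4s\sqrt n\ \ge\ ns^2/4-ns^2/8 .\qquad\square$$

**Lemma 2.2.** *Let $\mathbf U,\mathbf V,\mathbf U_0,\mathbf V_0$ be unitary matrices with $\mathbf U_0\mathbf V_0=\mathbf V_0\mathbf U_0$. Then*
$$|\operatorname{Im}\operatorname{tr}(\mathbf U\mathbf V\mathbf U^*\mathbf V^*)|\le\tfrac43\big(\|\mathbf U-\mathbf U_0\|_3+\|\mathbf V-\mathbf V_0\|_3\big)^3 .$$

*Proof.* For unitary $\mathbf W$, put $\varphi(\mathbf W):=\operatorname{Im}\operatorname{tr}\mathbf W$ and $d(\mathbf W):=\|\mathbf W-\mathbf I\|_3$. Write $\mathbf W-\mathbf I=-\mathbf R+i\mathbf S$ with $\mathbf R,\mathbf S$ Hermitian. Unitarity gives $\mathbf R=\frac12(\mathbf W-\mathbf I)^*(\mathbf W-\mathbf I)$, so
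$$\|\mathbf R\|_{3/2}=\tfrac12d(\mathbf W)^2,\qquad\|\mathbf S\|_3\le d(\mathbf W).$$
A product of two Hermitian matrices has real trace. For two unitaries we therefore get
$$\varphi(\mathbf W_1\mathbf W_2)-\varphi(\mathbf W_1)-\varphi(\mathbf W_2)
=\operatorname{Im}\operatorname{tr}\big((\mathbf W_1-\mathbf I)(\mathbf W_2-\mathbf I)\big)
=-\operatorname{tr}(\mathbf R_1\mathbf S_2+\mathbf S_1\mathbf R_2).$$
By Hölder's inequality this has modulus at most $\frac12d_1d_2(d_1+d_2)$, where $d_l:=d(\mathbf W_l)$.

For a longer product put $\sigma_l:=d_1+\dots+d_l$, so that $d(\mathbf W_1\cdots\mathbf W_l)\le\sigma_l$. Appending the $l$-th factor causes an error of at most
$$\tfrac12\sigma_{l-1}d_l\sigma_l\le(\sigma_l^3-\sigma_{l-1}^3)/6 .$$
Summing these errors yields
$$\Big|\varphi(\mathbf W_1\mathbf W_2\mathbf W_3\mathbf W_4)-\sum_{l=1}^4\varphi(\mathbf W_l)\Big|\le\sigma_4^3/6 .\tag{4}$$

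Now let $\mathbf A:=\mathbf U\mathbf U_0^*$ and $\mathbf B:=\mathbf V\mathbf V_0^*$. Since $\mathbf U_0$ and $\mathbf V_0$ commute,
$$\mathbf U\mathbf V\mathbf U^*\mathbf V^*=\mathbf A\,(\mathbf U_0\mathbf B\mathbf U_0^*)\,(\mathbf V_0\mathbf A^*\mathbf V_0^*)\,\mathbf B^* .$$
The values of $\varphi$ on these four factors sum to zero, and $\sigma_4=2\|\mathbf U-\mathbf U_0\|_3+2\|\mathbf V-\mathbf V_0\|_3$. The claim follows from (4). $\square$

Lemma 2.2 takes the place of the winding number argument of [4] and needs no closeness in operator norm. The next lemma is a matrix inequality of Gagliardo–Nirenberg type. Its proof uses Marchaud's classical device of recovering first differences from second differences.

**Lemma 2.3.** *Let $\mathbf Z,\mathbf Z_0$ be Hermitian matrices, let $s_0>0$, and put $s_j:=2^js_0$. Then*
$$\sum_{j\ge0}s_j^{-2}\,\|e^{is_j\mathbf Z}-e^{is_j\mathbf Z_0}\|_3^3\le250\,\|\mathbf Z-\mathbf Z_0\|_2^2 .$$

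*Proof.* The maps $\tau_j(\mathbf W):=e^{is_j\mathbf Z}\mathbf We^{-is_j\mathbf Z_0}$ preserve all Schatten norms and satisfy $\tau_{j+1}=\tau_j^2$. Put
$$\boldsymbol\Delta_j:=\tau_j(\mathbf I)-\mathbf I,\qquad\boldsymbol\Gamma_j:=\tau_j(\boldsymbol\Delta_j)-\boldsymbol\Delta_j .$$
The matrix $\boldsymbol\Delta_j$ has the same norms as $e^{is_j\mathbf Z}-e^{is_j\mathbf Z_0}$, and $\boldsymbol\Delta_{j+1}=\tau_j(\boldsymbol\Delta_j)+\boldsymbol\Delta_j$. By the parallelogram law,
$$\|\boldsymbol\Gamma_j\|_2^2=4\|\boldsymbol\Delta_j\|_2^2-\|\boldsymbol\Delta_{j+1}\|_2^2 .$$
After division by $s_j^2$ the right side telescopes. Together with (3), this gives
$$\sum_js_j^{-2}\|\boldsymbol\Gamma_j\|_2^2\le4s_0^{-2}\|\boldsymbol\Delta_0\|_2^2\le4\|\mathbf Z-\mathbf Z_0\|_2^2 .$$

Let $y_j:=s_j^{-2/3}\|\boldsymbol\Delta_j\|_3$ and $z_j:=s_j^{-2/3}\|\boldsymbol\Gamma_j\|_3$. Since $\|\boldsymbol\Gamma_j\|_\infty\le4$, we have $\|\boldsymbol\Gamma_j\|_3^3\le4\|\boldsymbol\Gamma_j\|_2^2$. Hence
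$$\sum_jz_j^3\le16\|\mathbf Z-\mathbf Z_0\|_2^2 .$$
The identity $2\boldsymbol\Delta_j=\boldsymbol\Delta_{j+1}-\boldsymbol\Gamma_j$ gives
$$y_j\le2^{-1/3}y_{j+1}+\tfrac12z_j\le\tfrac45y_{j+1}+\tfrac12z_j .$$
The $\boldsymbol\Delta_j$ are bounded, so $y\in\ell^3$. Minkowski's inequality now yields $\|y\|_{\ell^3}\le\frac52\|z\|_{\ell^3}$, and $(5/2)^3\cdot16=250$. $\square$

### 2.3 Adding up the scales

*Proof of (2).* Fix a unitary $\mathbf E$ and write $\delta:=\delta(\mathbf E)$. Choose $\mathbf E'\in\mathcal J$ with $\|\mathbf E-\mathbf E'\|_2^2=\delta n$. For $k=1,2$ put
$$\boldsymbol\Lambda_k:=\operatorname{diag}(\mathbf E^*\mathbf M_k\mathbf E),\qquad
\mathbf D_k:=\mathbf E\boldsymbol\Lambda_k\mathbf E^*,\qquad
\mathbf D_k':=\mathbf E'\boldsymbol\Lambda_k\mathbf E'^* .$$
Then $\sum_k\|\mathbf M_k-\mathbf D_k\|_2^2=f(\mathbf E)$. The matrices $\mathbf D_1'$ and $\mathbf D_2'$ commute and leave both blocks invariant.

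For every $s$, the difference $e^{is\mathbf D_k}-e^{is\mathbf D_k'}$ has Frobenius norm at most $2\sqrt{\delta n}$ and operator norm at most $2$. Its Schatten $3$-norm is therefore at most $2(\delta n)^{1/3}$. With $u_k(s):=\|e^{is\mathbf M_k}-e^{is\mathbf D_k}\|_3$, we obtain
$$\|e^{is\mathbf M_k}-e^{is\mathbf D_k'}\|_3\le u_k(s)+2(\delta n)^{1/3}.$$

Restrict these unitaries to the first block, which does not increase the norms. For $32/\sqrt n\le s\le1$, lemmata 2.1 and 2.2 give
$$\frac{ns^2}8\le\frac43\Big(u_1(s)+u_2(s)+4(\delta n)^{1/3}\Big)^3\le12\big(u_1(s)^3+u_2(s)^3\big)+768\,\delta n ,$$
where we used $(a+b+c)^3\le9(a^3+b^3+c^3)$.

Set $s_0:=128\sqrt{\delta+1/n}$. If $s_0\le s\le1$, then $s\ge32/\sqrt n$ and $768\,\delta n\le ns^2/16$. Hence
$$s^{-2}\big(u_1(s)^3+u_2(s)^3\big)\ge n/192 .$$
At least $\log_2(1/s_0)$ of the numbers $2^js_0$, $j\ge0$, lie in this range. Summing over them and applying lemma 2.3 to both pairs $(\mathbf M_k,\mathbf D_k)$ yields
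$$250\,f(\mathbf E)\ge\frac n{192}\log_2\frac1{s_0}=\frac n{384}\left(\log_2\frac1{\delta+1/n}-14\right).$$
Since $250\cdot384<10^5$ and $f\ge0$, this proves (2) and completes theorem 1.2. $\square$

The restriction to one block is essential. On the whole space, the phases $e^{-is^2}$ and $e^{is^2}$ of the two blocks cancel in the imaginary part of the trace. This is why the mixed solution of section 2.1 can be cheap.

## 3 A matching rounding procedure

To see that the example has the largest possible order, we round an arbitrary diagonalizer to a JBD. The procedure is the sampling algorithm for determinantal processes of Hough, Krishnapur, Peres and Virág [5]. The potential in its analysis is the gauge-invariant spread of Marzari and Vanderbilt [9]. Let $h_m:=\sum_{l=1}^m1/l$.

**Proposition 3.1.** *Suppose that all blocks have size at most $m$. In both the real and the complex case, for every $\mathbf E$ there is $\mathbf E'\in\mathcal J$ with $f(\mathbf E')\le(4h_m+2)f(\mathbf E)$.*

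*Proof.* After a change of basis, $\mathbf E=\mathbf I$. Let $\mathbf D_k:=\operatorname{diag}(\mathbf M_k)$, and let $\mathbf d_i\in\mathbb R^K$ collect the $i$-th diagonal entries. For an orthogonal projector $\mathbf P=(p_{ij})$ and a unit vector $\mathbf x$, define
$$\omega(\mathbf P):=\sum_k\|(\mathbf I-\mathbf P)\mathbf D_k\mathbf P\|_2^2=\frac12\sum_{i,j}|p_{ij}|^2\,|\mathbf d_i-\mathbf d_j|^2,
\qquad v(\mathbf x):=\sum_k|(\mathbf I-\mathbf x\mathbf x^*)\mathbf D_k\mathbf x|^2 .$$
We claim that if $\mathbf P$ has rank $l$, then its range has an orthonormal basis with $\sum_{\mathbf x}v(\mathbf x)\le2h_l\,\omega(\mathbf P)$. The case $l=0$ is trivial.

For $l\ge1$, choose $i$ with probability $p_{ii}/l$ and let $\mathbf x:=\mathbf P\mathbf e_i/\sqrt{p_{ii}}$. Then
$$v(\mathbf x)\le\sum_k|(\mathbf D_k-(\mathbf d_i)_k\mathbf I)\mathbf x|^2=\frac1{p_{ii}}\sum_j|p_{ji}|^2\,|\mathbf d_j-\mathbf d_i|^2 ,$$
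so $\mathbb E\,v(\mathbf x)\le2\omega(\mathbf P)/l$. Moreover $\mathbb E\,\mathbf x\mathbf x^*=\mathbf P/l$, so $w(\mathbf x):=\sum_k|(\mathbf I-\mathbf P)\mathbf D_k\mathbf x|^2$ has mean $\omega(\mathbf P)/l$.

For $\mathbf P':=\mathbf P-\mathbf x\mathbf x^*$ we have
$$\omega(\mathbf P')=\omega(\mathbf P)-w(\mathbf x)+\sum_k|\mathbf P'\mathbf D_k\mathbf x|^2=\omega(\mathbf P)-2w(\mathbf x)+v(\mathbf x).$$
Thus $\mathbb E\,\omega(\mathbf P')\le\omega(\mathbf P)$. Completing $\mathbf x$ by the basis that the induction hypothesis provides for $\mathbf P'$ gives an expected total of at most $(2/l+2h_{l-1})\,\omega(\mathbf P)$. This proves the claim.

Apply the claim to each block projector $\mathbf P_b$, and collect the bases in $\mathbf E'$. Since $(\mathbf I-\mathbf P_b)\mathbf M_k\mathbf P_b=0$,
$$\sum_b\omega(\mathbf P_b)\le\sum_k\|\mathbf D_k-\mathbf M_k\|_2^2=f(\mathbf E).$$
Finally, summing over the columns $\mathbf x$ of $\mathbf E'$,
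$$f(\mathbf E')=\sum_{\mathbf x,k}|(\mathbf I-\mathbf x\mathbf x^*)\mathbf M_k\mathbf x|^2\le2\sum_{\mathbf x}v(\mathbf x)+2f(\mathbf E)\le(4h_m+2)f(\mathbf E).\qquad\square$$

*Proof of theorem 1.4.* Proposition 3.1 gives $\rho(m)\le4h_m+2$. The lower bound follows from theorem 1.2 with $N=m$ for large $m$, and from $\rho(m)\ge1$ otherwise. $\square$

The result can also be read in terms of the Frobenius distance $\nu$ to the normal matrices. For the pair (1), $\min f=2\nu(\mathbf T\oplus\mathbf T^*)^2$ and $\min_{\mathcal J}f=4\nu(\mathbf T)^2$. Theorem 1.2 and proposition 3.1 together give
$$\nu(\mathbf T)^2=\Theta(N\log N),\qquad\nu(\mathbf T\oplus\mathbf T^*)^2=\Theta(N).$$
So a direct sum can be closer to normal than either summand, by an unbounded factor.

## 4 A real example

Following [15], call a real JBD *block-optimal* if its columns minimize $f$ within each block.² Theorem 2.1 of [15] states that such a JBD is a local minimum of $f$. Consider
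$$\mathbf A_1=\begin{pmatrix}8&2&2\\2&-4&5\\2&5&-4\end{pmatrix},\qquad
\mathbf B_1=\begin{pmatrix}12&-4&-4\\-4&0&-1\\-4&-1&0\end{pmatrix}.$$
Let $\mathbf A_2,\mathbf A_3$ and $\mathbf B_2,\mathbf B_3$ arise from these by cyclic shifts of the three coordinates.

**Theorem 4.1.** *The real matrices $\mathbf M_k=\mathbf A_k\oplus\mathbf B_k$, $k=1,2,3$, have two irreducible and inequivalent blocks. The identity is a block-optimal JBD, but it is not a local minimum of $f$ on $O(6)$.*

Block-optimality rests on the following inequality.

**Lemma 4.2.** *Every $\mathbf R=(r_{ij})\in O(3)$ satisfies $\sum_{i,j}r_{ij}^4\ge11/9$.*

*Proof.* We may assume $\det\mathbf R=1$. Let $x_1,x_2,x_3$ be the signed terms of the determinant that belong to even permutations, and $y_1,y_2,y_3$ those that belong to odd ones. Their means satisfy $\bar x+\bar y=1/3$. Each triple uses every entry once, so
$$x_1x_2x_3+y_1y_2y_3=0.\tag{5}$$
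Since $\mathbf R$ equals its cofactor matrix, the nine numbers $r_{ij}^2$ are the nine sums $x_a+y_b$. Define $p,q\ge0$ by $\sum_a(x_a-\bar x)^2=6p^2$ and $\sum_b(y_b-\bar y)^2=6q^2$. Then
$$\sum_{i,j} r_{ij}^4=1+18(p^2+q^2).$$

Suppose that $p^2+q^2<1/81$, and assume by symmetry that $\bar x\ge\bar y$. We can write $x_a=\bar x+2p\cos(\theta+2\pi a/3)$ for some $\theta$. This gives $x_1x_2x_3=\bar x^3-3p^2\bar x+2p^3\cos3\theta$, and similarly for the $y_b$. The left side of (5) is thus at least
$$\bar x^3+\bar y^3-p^2(3\bar x+2p)-q^2(3\bar y+2q)\ >\ \bar x^3+\bar y^3-\frac{3\bar x+2/9}{81}\ =\ \Big(\bar x-\frac5{27}\Big)^2 .$$
This contradicts (5). $\square$

*Proof of theorem 4.1.* Let $\mathbf J$ be the $3\times3$ matrix of ones and $\mathbf O:=\frac23\mathbf J-\mathbf I\in O(3)$. For $\{i,j,k\}=\{1,2,3\}$ one checks that
$$\mathbf A_k=9\,\mathbf O(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)\mathbf O,\qquad
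\mathbf B_k=\mathbf A_k-\tfrac23(\mathbf A_1+\mathbf A_2+\mathbf A_3)+4\mathbf I .$$
Together with $\mathbf I$, each triple generates all $3\times3$ matrices, so both blocks are irreducible. They are inequivalent because their traces differ.

Minimizing $f$ is equivalent to maximizing the sum $g$ of the squared diagonal entries. For the first block and $\mathbf E\in O(3)$, put $\mathbf R:=\mathbf O\mathbf E$. The formula for $\mathbf A_k$ gives
$$g(\mathbf E)=162\Big(3-\sum_{i,j}r_{ij}^4\Big).$$
The matrix $\mathbf R=\mathbf O$ attains equality in lemma 4.2, so $\mathbf E=\mathbf I$ is optimal. The triple $(\mathbf B_k)$ arises from $(\mathbf A_k)$ by an orthogonal recombination in the index $k$ and by adding multiples of $\mathbf I$. Neither operation changes $f$, so the identity is optimal in the second block as well.

Now put
$$\mathbf L:=\mathbf J+2\mathbf I,\qquad\boldsymbol\Omega:=\begin{pmatrix}0&\mathbf L\\-\mathbf L&0\end{pmatrix}.$$
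We have
$$e^{-\epsilon\boldsymbol\Omega}\mathbf M_ke^{\epsilon\boldsymbol\Omega}=\mathbf M_k+\epsilon[\mathbf M_k,\boldsymbol\Omega]+\tfrac{\epsilon^2}2[[\mathbf M_k,\boldsymbol\Omega],\boldsymbol\Omega]+O(\epsilon^3),$$
and the linear term has zero diagonal. With the Frobenius inner product, it follows that
$$f(e^{\epsilon\boldsymbol\Omega})=f(\mathbf I)+2\epsilon^2\sum_k\big\langle\mathbf A_k\mathbf L-\mathbf L\mathbf B_k,\ \operatorname{diag}(\mathbf A_k)\mathbf L-\mathbf L\operatorname{diag}(\mathbf B_k)\big\rangle+O(\epsilon^3).$$
The three summands agree by cyclic symmetry, and the first equals
$$\left\langle\begin{pmatrix}0&29&29\\11&0&20\\11&20&0\end{pmatrix},
\begin{pmatrix}-12&8&8\\-16&-12&-4\\-16&-4&-12\end{pmatrix}\right\rangle=464-352-160=-48 .$$
Hence $f(e^{\epsilon\boldsymbol\Omega})=f(\mathbf I)-288\epsilon^2+O(\epsilon^3)$. $\square$

The argument in [15] shows that no single Givens rotation improves a block-optimal JBD. This controls only the diagonal of the Hessian. The descent direction above combines all nine rotations between the two blocks.

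## 5 Conclusion

For complex Hermitian matrices, respecting an exact block structure can raise the joint diagonalization cost by a factor logarithmic in the block size, and by no more. Two matrices and two blocks attain this order. In that example, for large $n$, every nearly optimal diagonalizer has crosstalk bounded away from zero, which no threshold or permutation search can remove. The constants in theorem 1.2 are not optimized, and its content is asymptotic.

For real matrices, local optimality already fails with two blocks of size three. Our logarithmic lower bound does not carry over, because the phase in lemma 2.1 vanishes when both matrices are real symmetric. It remains open whether the real worst-case ratio is bounded, and how large it can be for the cumulant matrices used by SJADE.

## Footnotes

¹ Suppose there are two blocks of size $N=n/2$. Take any $N$ columns of $\mathbf E$, and let $\theta_1,\dots,\theta_N$ be the principal angles between their span and one block. Rotating in the principal planes turns $\mathbf E$ into a JBD at squared distance $4\sum_j(1-\cos\theta_j)\le4\sum_j\sin^2\theta_j$. So the mean of $\sin^2\theta_j$ is at least $\delta(\mathbf E)/2$.

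² The definition in [15] speaks of maximality within each block. As the proof there shows, this refers to the diagonal sum $g$, which is equivalent to minimality of $f$.
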